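\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}

\title{Crowdsourced Classification at the Entropy Limit\\ with XOR Queries of Constant Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A taskmaster wants to learn $n$ i.i.d.\ $\Ber(p)$ labels by asking for XORs of at most $\Delta$ labels. If the queries are fixed in advance, coming within $\epsilon n$ queries of the entropy $nH_b(p)$ requires $\Delta$ of order $\log\frac1\epsilon$, by Gallager's bound. We show that adaptivity removes this barrier: for every $p$, adaptive XOR queries of \textit{constant} size recover all labels with $nH_b(p)+o(n)$ queries. The least size that suffices is of order $1/H_b(p)$ for all $p$. It is $(2+o(1))/H_b(p)$ as $p\to0$, and it is three or four when $p$ is close to $1/2$. We also determine how much adaptivity is needed. With $R$ rounds, the optimal gap to entropy is $(1-2p)^{(2+o(1))R\Delta}$ as $\Delta\to\infty$, uniformly in $R$. Constant size also suffices to reach the information-theoretic limit with correlated labels and unresponsive workers.
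\end{abstract}

\section{Introduction}

\subsection{Crowdsourcing: Size and Number of Queries}
In crowdsourced classification, a taskmaster learns the labels of many items by paying workers to answer simple questions. Each answer costs money, so the questions should be few. A worker can inspect only a handful of items at once, so the questions should be small. The basic problem is whether these two demands conflict.

Mazumdar and Pal \cite{MP} and Pang, Mahdavifar and Pradhan \cite{PMP} study this problem for i.i.d.\ $\Ber(p)$ labels and XOR queries. At least $nH_b(p)-o(n)$ queries are needed, where $H_b$ is the binary entropy function. It is shown in \cite{PMP} that $n(H_b(p)+\epsilon)$ queries of size $O(\log\frac1\epsilon)$ suffice. The same size is obtained there for two correlated labelings, and size $O(\log\frac1\epsilon\log n)$ for unresponsive workers.

All these sizes diverge as $\epsilon\to0$. The reason, found by Gallager \cite{Gal}, is that the XOR of a few biased labels is itself biased, so its value carries less than one bit. A taskmaster, however, can look at some answers before choosing further questions. We ask whether the conflict between size and number survives when she does.

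\subsection{Our Contributions}
We show that it does not. Let $0<p<1/2$, and let $\Delta^*(p)$ be the least $\Delta$ for which $nH_b(p)+o(n)$ adaptive XOR queries of size at most $\Delta$ recover all labels. Theorem~\ref{thm:size} states that $\Delta^*(p)=\Theta(1/H_b(p))$ with absolute constants, and that
\begin{align*}
\Delta^*(p)&=(2+o(1))/H_b(p) &&\text{as } p\to0,\\
\Delta^*(p)&\in\{3,4\} &&\text{for $p$ close to } 1/2.
\end{align*}

Theorem~\ref{thm:rounds} gives the tradeoff with the number of rounds. The least gap $\epsilon$ attainable with $R$ rounds of queries of size $\Delta$ satisfies
\[
\log\frac1\epsilon=\big(2+O_p(\Delta^{-1/2})\big)\,R\Delta\,\log\frac1{1-2p}
\]
for all large $\Delta$ and all $R\ge1$. To first order, rounds and query size are therefore interchangeable. Corollary~\ref{cor:ext} gives the optimal number of queries, at constant size, in the other two settings of \cite{PMP}.

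The schemes rest on one idea. Call an unknown, uniformly distributed label a \textit{mask}. Adding a mask to a query removes the bias of the answer, and with suitable coding a few masks serve many queries. No label is a mask at the outset, but $X_1$ becomes one as soon as $X_1+X_2=1$ is known. The taskmaster can thus spend the masks of one batch of items to learn, at no loss, the pair sums of a much larger batch. This leaves her with more masks than before. Only the first and smallest batch is subject to Gallager's loss.

\section{Preliminaries}

\subsection{XOR Queries and Linear Source Codes}
Labels are elements of $\F$, and logarithms are to base $2$. We write $q=1-p$ and $\theta=1-2p$. The sum of $j$ labels is $\Ber((1-\theta^j)/2)$. The \textit{size} of a query is the number of items it involves. A list of queries is a binary matrix $Q$, and the answers form the syndrome $QX$ of the label vector $X$.

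For $v\in\F^N$, let $|v|$ be its Hamming weight and let $s(v)=1-2|v|/N$. By Hoeffding's inequality,
\begin{equation}\label{eq:count}
\#\{v\in\F^N: s(v)=t\}\le 2^Ne^{-Nt^2/2}.
\end{equation}
``With high probability'' (w.h.p.) means with probability tending to one as the number of items grows, all other parameters being fixed.

\subsection{LDPC and LDGM Ensembles}
A \textit{random $d$-row} of length $N$ is the sum of $d$ independent, uniformly chosen unit vectors. Its inner product with $v$ is zero with probability $(1+s(v)^d)/2$. Independent rows of this kind define a low-density generator-matrix (LDGM) code.

We also use a variant of Gallager's low-density parity-check (LDPC) ensemble. For $d\mid N$ and $r\ge4N/d$, an $r\times N$ matrix from $\mathcal E(N,d,r)$ is drawn as follows. Take four independent uniform partitions of the $N$ coordinates into blocks of size $d$. The first $4N/d$ rows are the indicators of these blocks, and the others are independent random $d$-rows.

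In one such partition, any $j\le N/4$ given disjoint pairs of coordinates satisfy
\begin{equation}\label{eq:pairs}
\Pr(\text{each pair lies within a block})\le(2d/N)^j.
\end{equation}
Indeed, if the coordinates are placed one at a time, the second member of each pair has fewer than $d$ suitable places among at least $N/2$ free ones.

\subsection{Prior Work}
For a single round, Gallager's bound \cite{Gal}, as restated in \cite{MP}, requires asymptotically at least
\[
nH_b(p)\big/H_b\big((1-\theta^\Delta)/2\big)
\]
queries. Sason and Urbanke \cite{SU} showed that parity-check density of order $\log\frac1\epsilon$ is necessary and sufficient, and the schemes of \cite{PMP} build on their codes. Non-adaptive queries of size two are analyzed in \cite{MP}, and noisy XOR queries in \cite{KC}. Montanari and Mossel \cite{MM} avoid Gallager's bound for a dense set of sources by using nonlinear functions.

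Interaction has been combined with sparse parity checks in closed-loop doping \cite{CSV}, in the Cascade reconciliation protocol \cite{BS}, and by Meng and Yang \cite{MY}, whose rate approaches the entropy as the degrees grow without bound. We know of no earlier scheme that reaches the entropy with checks of bounded weight.

In channel coding, bounded degrees do reach capacity if the graph contains punctured bits. Such bits appear in the MacKay--Neal codes \cite{Mac}. Capacity was proved by Hsu and Anastasopoulos \cite{HA} and by Wainwright and Martinian \cite{WM} for compound LDGM/LDPC codes, and by Kasai \cite{Kas} for MacKay--Neal codes. These results do not give querying schemes, since a punctured bit is not an item that a worker can be shown. Our masks play the role of punctured bits, and Proposition~\ref{prop:codes} is a quantitative form of the compound construction. The new step is to obtain these bits from the source itself, faster than they are used up.

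Several other ingredients are borrowed. Uniform bits from unequal pairs are due to von Neumann \cite{vN}, and the identity \eqref{eq:chain} below underlies the iteration of Peres \cite{Per}. Binary search in the odd blocks of several partitions comes from \cite{BS}. Sending parities until a likely candidate appears is standard in rateless coding, as in \cite{MY}. Investing a pure resource to produce more of it is reminiscent of entanglement breeding \cite{BBP}.

\section{Main Results}
This section states the propositions and derives the theorems from them. The propositions are proved in Section~\ref{sec:proofs}.

\subsection{Perfect Recovery in $R$ Rounds}
\noindent\textbf{Problem Formulation:}
The labels $X_1,\dots,X_n$ are i.i.d.\ $\Ber(p)$, with $p\in(0,1/2)$ known. In each of $R$ rounds, the taskmaster sends a list of XOR queries of size at most $\Delta$ and receives the correct answers. The list, including its length, may depend on earlier answers. Let $m$ be the worst-case total number of queries. A sequence of schemes achieves \textit{perfect recovery} if it outputs the whole vector $X$ w.h.p. Define
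\[
\epsilon(\Delta,R)=\inf\Big\{\limsup_{n\to\infty}\frac mn\Big\}-H_b(p),
\]
with the infimum taken over such sequences. We write $R=\infty$ when the number of rounds is unrestricted. As in \cite{PMP}, the taskmaster's computation is not limited.

Randomized schemes can be made deterministic by fixing the best coins. A bound on the number of queries that holds w.h.p.\ can be enforced by aborting. We use both facts freely.

The first proposition extends Gallager's bound to several rounds.

\begin{proposition}\label{prop:converse}
For all $\Delta,R\ge1$,
\[
\epsilon(\Delta,R)\ge H_b(p)\Big(\frac{\theta^{2\Delta}}{2\Delta+2}\Big)^{R}.
\]
\end{proposition}

To match it, we use codes that pay the entropy for the source bits and one query for each mask.

\begin{definition}
An \textit{$(a,\mu)$ masked code} consists, for each large $N$, of an integer $M\le\mu N$, a list of
\[
NH_b(a)+M+o(N)
\]
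parities of $(z,u)\in\F^N\times\F^M$, and a decoder. For all $z$ in a set of $\Ber(a)^N$-probability $1-o(1)$, and for every $u$, the decoder must recover $(z,u)$ from these parities. We call the entries of $z$ \textit{source bits} and those of $u$ \textit{mask bits}.
\end{definition}

\begin{proposition}\label{prop:codes}
There are an absolute constant $k_0$ and a function $d_1$ with the following properties.

(a) Let $0<a_0\le a\le1/2$, let $d\ge d_1(a_0)$ be odd, and let $k\ge k_0$ and $0<\delta\le1/2$. If
\begin{equation}\label{eq:mu}
\mu\ge\max\Big\{\frac{10}{\delta^2}\Big((1-2a)^2+\frac1d\Big)^{d},\ 9\delta^{k-2}\Big\},
\end{equation}
then there is an $(a,\mu)$ masked code in which each parity involves at most $d$ source bits and at most $k$ mask bits.

(b) For every $\mu>0$ and every $a\le1/2$ close enough to $1/2$, there is an $(a,\mu)$ masked code in which each parity involves either one source bit and at most two mask bits, or no source bit and at most three mask bits.
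\end{proposition}

The next proposition produces the masks. The sum of two labels is $\Ber(a_1)$, and their common value, given that they agree, is $\Ber(a_2)$, where
\[
a_1=2pq,\qquad a_2=p^2/(p^2+q^2).
\]

\begin{proposition}\label{prop:boot}
Let $0<\mu\le a_1/3$. Suppose there are $(a_1,\mu)$, $(p,\mu)$ and $(a_2,a_1/3)$ masked codes in which each parity involves at most $\Delta$ bits, where each source bit of the first code is counted twice. Then $\epsilon(\Delta,R)\le(3\mu/a_1)^R$ for every $R\ge1$.
\end{proposition}

\begin{theorem}\label{thm:rounds}
For every $p\in(0,1/2)$ there is $\Delta_1(p)$ such that, for all $\Delta\ge\Delta_1(p)$ and all $R\ge1$,
\[
H_b(p)\Big(\frac{\theta^{2\Delta}}{2\Delta+2}\Big)^{R}\le\epsilon(\Delta,R)\le\Big(\theta^{2\Delta-8\sqrt\Delta}\Big)^{R}.
\]
\end{theorem}

\begin{IEEEproof}
The lower bound is Proposition~\ref{prop:converse}. For the upper bound, take
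\[
k=\lceil\sqrt\Delta\rceil+2,\quad\delta=\theta^{2\sqrt\Delta},\quad\mu=\theta^{2\Delta-7\sqrt\Delta}.
\]
For large $\Delta$ we have $9\delta^{k-2}\le9\theta^{2\Delta}\le\mu\le a_1/3$.

For $a=p$, let $d$ be the largest odd integer at most $\Delta-k$. For $a=a_1$, which has $1-2a_1=\theta^2$, let $d$ be the largest odd integer at most $(\Delta-k)/2$. Since $(\tau+1/d)^d\le e^{1/\tau}\tau^d$ for $\tau>0$, the first term in \eqref{eq:mu} is $O_p(\theta^{2\Delta-6\sqrt\Delta})$ in both cases, which is at most $\mu$ for large $\Delta$. For $a=a_2$, use the same $d$ as for $a=p$. The first term in \eqref{eq:mu} then tends to zero, so it is eventually below $a_1/3$.

Proposition~\ref{prop:codes}(a) thus supplies the three codes required by Proposition~\ref{prop:boot}. Finally, $3\mu/a_1\le\theta^{2\Delta-8\sqrt\Delta}$ for large $\Delta$.
\end{IEEEproof}

\noindent\textbf{Remark 1.} For a fixed, large enough query size, $\Theta(\log\frac1\epsilon)$ rounds are therefore necessary and sufficient to reach gap $\epsilon$. For almost every $p$, the number of rounds must grow even if workers evaluate arbitrary Boolean functions of $\Delta$ labels; see the end of Section~\ref{sec:converse}.

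\subsection{Perfect Recovery at the Entropy Limit}
Define
\[
\Delta^*(p)=\min\{\Delta:\epsilon(\Delta,\infty)=0\}.
\]
By a diagonal argument, this is the least size at which $nH_b(p)+o(n)$ queries achieve perfect recovery.

\begin{proposition}\label{prop:sizelow}
For every $p\in(0,1/2)$,
\[
\Delta^*(p)\ge\max\{3,\ 2/H_b(p)-1\}.
\]
\end{proposition}

The second bound reflects the fact that, when $H_b(p)$ is small, most items have to be shown twice. Showing them twice on average is asymptotically enough.

\begin{proposition}\label{prop:rare}
As $p\to0$, $\Delta^*(p)\le(2+o(1))/H_b(p)$.
\end{proposition}

\noindent\textbf{Remark 2.} A query of this size that is fixed in advance has answer $1$ with probability $O(1/\log\frac1p)$, so it carries $o(1)$ bits. In Proposition~\ref{prop:rare}, adaptively chosen queries of the same size carry a full bit each.

\begin{theorem}\label{thm:size}
There is an absolute constant $K$ such that, for all $p\in(0,1/2)$,
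\[
\frac2{H_b(p)}-1\le\Delta^*(p)\le\frac K{H_b(p)}.
\]
Moreover, $\Delta^*(p)H_b(p)\to2$ as $p\to0$, and $\Delta^*(p)\in\{3,4\}$ for all $p$ close enough to $1/2$.
\end{theorem}

\begin{IEEEproof}
Propositions~\ref{prop:sizelow} and~\ref{prop:rare} give the lower bounds and the limit. They also give $p_0>0$ such that $\Delta^*(p)\le3/H_b(p)$ for $p<p_0$.

For $p\ge p_0$, the numbers $p,a_1,a_2$ lie in $[p_0^2,1/2]$. Put $\mu=p_0/6\le a_1/6$ and $\delta=1/2$. There are $d$ and $k$, depending only on $p_0$, for which Proposition~\ref{prop:codes}(a) applies to every $a$ in this interval. Proposition~\ref{prop:boot} gives $\epsilon(2d+k,R)\le2^{-R}$ for all $R$. Hence $\Delta^*(p)\le2d+k$, and $K=\max\{3,2d+k\}$ works.

As $p\to1/2$, each of $p,a_1,a_2$ tends to $1/2$. Use Proposition~\ref{prop:codes}(b) with $\mu=1/24\le a_1/6$. Each parity then involves at most four bits, even when the source bit is counted twice. Thus $\epsilon(4,R)\le2^{-R}$ for all $R$.
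\end{IEEEproof}

\subsection{Correlated Labels and Unresponsive Workers}
Suppose now that each item has $L$ binary labels. The label vectors of the items are i.i.d.\ with a known law of entropy $H$, and a query asks for the XOR of one of the $L$ labels over a set of items. Each query is left unanswered independently with probability $\beta<1$.

\begin{corollary}\label{cor:ext}
Perfect recovery is achievable with $nH/(1-\beta)+o(n)$ adaptive queries whose size is bounded by a constant depending only on the law of the labels. This number is optimal up to $o(n)$.
\end{corollary}

\begin{IEEEproof}
First let $\beta=0$, and learn the $L$ labelings in turn. Among the items that share given values of the earlier labels, the next label is i.i.d.\ $\Ber(a)$ for a known $a$. If $a\in\{0,1\}$, ask nothing. If $a=1/2$, ask for each label singly. Otherwise apply Theorem~\ref{thm:size}, complementing the labels if $a>1/2$. By the chain rule, the total is $nH+o(n)$ w.h.p.

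For $\beta>0$, resend each query until it is answered, and apply the law of large numbers. Conversely, each response gives at most $1-\beta$ bits of information about the labels given the past, so Fano's inequality gives the matching bound.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:converse}}\label{sec:converse}
Let $W_t$ be the answers in round $t$, and let $m_t$ be their number, which is a function of $W_{<t}$. Put
\[
\Lambda_t=\E m_t-H(W_t\mid W_{<t})\ge0,\qquad\Sigma_t=\sum_{j\le t}\E m_j.
\]
Fano's inequality gives $H(W_1,\dots,W_R)\ge nH_b(p)-o(n)$. Therefore
\begin{equation}\label{eq:fano}
\begin{gathered}
\Sigma_R\ge nH_b(p)-o(n),\\
\textstyle\sum_t\Lambda_t\le m-nH_b(p)+o(n).
\end{gathered}
\end{equation}

Fix a value $w$ of $W_{<t}$, and let $S$ be the set of items queried so far. The event $W_{<t}=w$ depends only on $X_S$. Given this event and $X_S$, each new answer is a constant plus a sum of at most $\Delta$ independent $\Ber(p)$ labels. Its entropy is at most $1-\gamma$, where
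\[
\gamma=1-H_b\big((1-\theta^\Delta)/2\big)\ge\theta^{2\Delta}/2.
\]
Since $X_S$ has at most $|S|$ bits of entropy,
\[
H(W_t\mid W_{<t}=w)\le|S|+(1-\gamma)m_t.
\]
Averaging over $w$ gives $\gamma\,\E m_t\le\Lambda_t+\Delta\Sigma_{t-1}$, and hence
\[
\Sigma_t\le\frac{\Delta+1}{\gamma}\,(\Sigma_{t-1}+\Lambda_t).
\]
As $\Sigma_0=0$, we get $\Sigma_R\le((\Delta+1)/\gamma)^R\sum_t\Lambda_t$. Together with \eqref{eq:fano}, this proves the proposition.

The same proof applies to arbitrary Boolean queries, with $\gamma$ the minimum of $1-H(f(X_1,\dots,X_\Delta))$ over all Boolean $f$. This minimum is positive for transcendental $p$, because $2\Pr(f=1)-1$ is an integer polynomial in $p$ with odd constant term.

\subsection{Proof of Proposition~\ref{prop:codes}}
We need three lemmas. The first collects standard first-moment estimates in the style of \cite{Gal}.

\begin{lemma}\label{lem:ens}
Fix $d$, and draw $A$ from $\mathcal E(N,d,r)$.
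\begin{itemize}
\item[(a)] $\Pr(Av=0)\le(N+1)^4\,2^{-r}(1+s(v)^d)^r$ for every $v$.
\item[(b)] W.h.p., every nonzero $v\in\ker A$ has $|v|>N/(22d^2)$.
\item[(c)] For each $\rho>0$ there is $d_0(\rho)\ge4/\rho$ such that, if $d\ge d_0(\rho)$ and $r\ge\rho N$, then w.h.p.\ every nonzero $v\in\ker A$ has $s(v)<1-2/\sqrt d$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Write $w=|v|$.

(a) For one partition, we may equivalently fix the partition and draw $v$ uniformly among vectors of weight $w$. An i.i.d.\ $\Ber(w/N)$ vector has weight $w$ with probability at least $1/(N+1)$. It is even on every block with probability $((1+s(v)^d)/2)^{N/d}$. Divide the second quantity by the first, and multiply over the four partitions and the remaining rows.

(b) If $v$ is even on every block of a partition, its support can be matched into pairs lying within blocks. There are at most $w^{w/2}$ matchings. By \eqref{eq:pairs}, the expected number of kernel vectors of weight $w\le N/(22d^2)$ is at most
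\[
\Big(\frac{eN}w\Big)^{w}\Big(\frac{2dw}N\Big)^{2w}\le\Big(\frac{11d^2w}N\Big)^{w}\le\frac{11d^2w}{2^{w-1}N}.
\]
The sum over $w\ge1$ is $O(d^2/N)$.

(c) Take $d\ge4$. By (b), it remains to exclude $N/(22d^2)<w\le N/\sqrt d$. In this range $\binom Nw\le(60d^2)^w$. With $x=w\sqrt d/N\in[0,1]$, convexity gives
\[
\frac{1+s(v)^d}2\le\frac{1+e^{-2x}}2\le1-0.4x.
\]
By (a), the expected number of kernel vectors of weight $w$ is at most $(N+1)^4(60d^2e^{-0.4\rho\sqrt d})^w$. For large $d$ this is at most $(N+1)^42^{-w}$, and the sum over the range tends to zero.
\end{IEEEproof}

In the rest of this subsection, $Z$ and $Z'$ are independent $\Ber(a)^N$ vectors, and
\[
\tau=(1-2a)^2,\qquad\phi=(\tau+1/d)^d.
\]
The entries of $V=Z+Z'$ are i.i.d.\ $\Ber((1-\tau)/2)$. Let $T_0$ be the set of vectors whose weight is within $N^{2/3}$ of $aN$. Then $Z\in T_0$ w.h.p., and
\begin{equation}\label{eq:typ}
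\Pr(Z'=z)=2^{-NH_b(a)+O_a(N^{2/3})}\quad\text{for }z\in T_0.
\end{equation}

\begin{lemma}\label{lem:comp}
For each $a_0>0$ there is $d_1(a_0)$ such that the following holds for $a\in[a_0,1/2]$, odd $d\ge d_1(a_0)$ and large multiples $N$ of $d$. There is a matrix $A$ with $r_A=\lceil N(H_b(a)+3\phi)\rceil\le2N$ rows, each of weight at most $d$, that is injective on a set $T\subseteq T_0$ with $\Pr(Z\in T)\to1$.
\end{lemma}

\begin{IEEEproof}
Choose $d_1$ so that $d\ge d_1$ implies $d\ge d_0(H_b(a_0))$, $\phi\le1/4$ and $4d^2e^{-2\sqrt d}\le1$. Draw $A$ from $\mathcal E(N,d,r_A)$. Let $T$ consist of the members of $T_0$ that share their image with no other member.

By Lemma~\ref{lem:ens}(c), we need only consider collisions whose difference $v$ has $s(v)<1-2/\sqrt d$. By a union bound, \eqref{eq:typ} and Lemma~\ref{lem:ens}(a), the probability that $Z$ has such a collision with a member of $T_0$ is at most
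\[
2^{-3\phi N+o(N)}\,\E\big[(1+s(V)^d)^{r_A};\ s(V)<1-2/\sqrt d\,\big].
\]
Since $d$ is odd, the range $s(V)\le\tau+1/d$ contributes at most $e^{2\phi N}\le2^{2.9\phi N}$ to the expectation. The remaining range has probability at most $e^{-N/(2d^2)}$ by Hoeffding's inequality. There the integrand is at most $\exp(2Ne^{-2\sqrt d})$, so this range contributes at most $1$. The bound thus tends to zero, and some fixed $A$ does as well as the average.
\end{IEEEproof}

The third lemma provides the parities on the mask bits.

\begin{lemma}\label{lem:mask}
There is an absolute constant $k_0$ such that, for every $\delta\in(0,1/2]$ and all large multiples $M$ of $k_0$, there is a random $2M\times M$ matrix $C$, with rows of weight at most $k_0$, that has the following properties. Let $(1-\delta^2/3)M\le r\le2M$. Let $C_r$ consist of the first $r$ rows of $C$, and let $K_r=\ker C_r\setminus\{0\}$. Then
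\begin{equation}\label{eq:moment}
\E\sum_{f\in K_r}e^{Ms(f)^2/4}\le2(M+1)^5\,2^{M-r}.
\end{equation}
Further, let $B$ consist of $j$ independent random $k$-rows, independent of $C$, where $k\ge2$ and $j\delta^{k-2}\le M/4$. Then, for every $y\in\F^j$,
\begin{equation}\label{eq:hash}
\Pr(\exists f\in K_r: Bf=y)\le2(M+1)^5\,2^{M-r-j}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix an odd $k_0\ge\max\{9,d_0(1/2)\}$, and draw $C$ from $\mathcal E(M,k_0,2M)$. Then $C_r$ has law $\mathcal E(M,k_0,r)$. Put $r_0=\lceil(1-\delta^2/3)M\rceil\le M$, and let $G$ be the event that $|s(f)|\le\delta$ for all $f\in K_{r_0}$.

We claim that $G$ holds w.h.p. Lemma~\ref{lem:ens}(c) excludes the values $t=s(f)\ge1-2/\sqrt{k_0}$. Every other value of $t$, including the negative ones, satisfies $t^{k_0}\le t^2/4$. By \eqref{eq:count} and Lemma~\ref{lem:ens}(a), the expected number of the remaining $f\in K_{r_0}$ with $|s(f)|>\delta$ is at most
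\[
(M+1)^5\,2^{\delta^2M/3}e^{-\delta^2M/4}.
\]
This tends to zero because $(\ln2)/3<1/4$.

Now condition on $G$, which at most doubles probabilities. For $|t|\le1/2$ and $r\le2M$ we have $(1+t^{k_0})^r\le e^{Mt^2/4}$. Summing Lemma~\ref{lem:ens}(a) over the $f$ with $|s(f)|\le\delta$, and using \eqref{eq:count}, gives \eqref{eq:moment}. Finally, for each such $f$,
\[
\Pr(Bf=y)\le2^{-j}(1+|s(f)|^k)^j\le2^{-j}e^{Ms(f)^2/4},
\]
so \eqref{eq:hash} follows from \eqref{eq:moment}.
\end{IEEEproof}

\textit{Part (a).} We may assume $d\mid N$, by reading fewer than $d$ source bits directly. Take $A$ and $T$ from Lemma~\ref{lem:comp}. Let $M$ be the largest multiple of $k_0$ not exceeding $\mu N$, let $j=r_A$, and define $r$ by
\begin{equation}\label{eq:r}
j+r=M+\lceil NH_b(a)+N^{3/4}\rceil.
\end{equation}
Then $r=M-3\phi N+o(N)$. By \eqref{eq:mu}, $3\phi\le0.3\delta^2\mu$ and $j\delta^{k-2}\le2\mu N/9$. So Lemma~\ref{lem:mask} applies for large $N$. The code consists of the $j+r$ parities
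\[
Az+Bu,\qquad C_ru.
\]
The decoder looks for a consistent pair whose first component is in $T$.

Let $z\in T$, and suppose that a different pair $(z',u')$ with $z'\in T$ is consistent. Then $f=u+u'$ is nonzero, because $A$ is injective on $T$. Hence $f\in K_r$ and $Bf=A(z+z')$. The existence of such $z'$ and $f$ does not depend on $u$. By \eqref{eq:hash}, it has probability at most $2|T|(M+1)^52^{M-r-j}$, which tends to zero by \eqref{eq:typ} and \eqref{eq:r}. Averaging over $z$ and fixing good matrices $B,C$ completes the proof.

\textit{Part (b).} Put $\mu'=\mu/(2k_0+1)$, and let $a$ be so close to $1/2$ that $1-H_b(a)<\mu'/12$ and $\tau<\mu'/4$. Let $M$ be the largest multiple of $k_0$ not exceeding $\mu'N$. Take $\delta=1/2$ and $j=N$, and define $r$ by \eqref{eq:r}. Then $11M/12\le r\le2M$ for large $N$.

Let $B$ consist of $N$ independent random $2$-rows. Use the parities $z+Bu$ and $C_ru$, and decode within $T_0$. For $Z\in T_0$, decoding can fail only if $Bf=Z+z'$ for some $f\in K_r$ and $z'\in T_0$. For fixed $f$, the entries of $Bf+V$ are independent, and
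\[
\Pr(Bf=V)=2^{-N}(1+\tau s(f)^2)^N\le2^{-N}e^{Ms(f)^2/4}.
\]
By \eqref{eq:typ} and \eqref{eq:moment}, such $f$ and $z'$ exist with probability at most
\[
2^{NH_b(a)+O_a(N^{2/3})+M-r-N}\to0.
\]
Fix good matrices $B,C$.

It remains to shorten the rows of $C_r$. Replace each parity $u_1+\dots+u_l$, where $l\le k_0$, by the $l+1$ parities
\[
u_1+w_1,\quad w_{i-1}+u_i+w_i\ \ (2\le i\le l),\quad w_l,
\]
where $w_1,\dots,w_l$ are new mask bits. Their sum is the original parity, and they determine the $w_i$ once $u$ is known. The numbers of parities and of mask bits increase equally. There are at most $(2k_0+1)M\le\mu N$ mask bits in total.

\subsection{Proof of Proposition~\ref{prop:boot}}
Put $\kappa=3\mu/a_1\le1$ and $N_t=\lfloor\kappa^{R-t}N\rfloor$. Divide the items into $R$ batches. For $t<R$, batch $t$ consists of $N_t$ pairs, and $Z^{(t)}$ is the vector of their sums. Batch $R$ consists of $N$ single items, and $Z^{(R)}$ is the vector of their labels. Take $N$ as large as possible, and ask for the $O_R(1)$ leftover labels singly. We learn $Z^{(t)}$ in round $t$, using the $(a_1,\mu)$ code if $t<R$ and the $(p,\mu)$ code if $t=R$.

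In round $1$, set all mask bits to zero, that is, omit them from the queries. This round uses at most $H(Z^{(1)})+\mu N_1+o(n)$ queries.

At the start of round $t\ge2$, the vector $Z^{(t-1)}$ is known. To finish batch $t-1$, it suffices to learn the first label of each pair. W.h.p.\ there are $a_1N_{t-1}+o(n)$ pairs with sum $1$, and we use their first labels as masks. Given $Z^{(t-1)}$, the first labels of the other pairs are i.i.d.\ $\Ber(a_2)$. Send the following queries together:
\begin{enumerate}
\item the code for $Z^{(t)}$, which needs at most $\mu N_t\le a_1N_{t-1}/3+1$ masks;
\item the $(a_2,a_1/3)$ code for the first labels of the pairs with sum $0$, which needs at most $a_1N_{t-1}/3$ further masks;
\item a single-item query for each unused mask.
\end{enumerate}
W.h.p.\ there are enough masks and both codes decode correctly. Then $Z^{(t)}$ and all of batch $t-1$ are known. Every query has size at most $\Delta$.

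Each mask accounts for one query, whether or not a code uses it. So round $t$ uses
\[
H(Z^{(t)})+N_{t-1}\big[(1-a_1)H_b(a_2)+a_1\big]+o(n)
\]
queries w.h.p. The chain rule for one pair reads
\begin{equation}\label{eq:chain}
2H_b(p)=H_b(a_1)+(1-a_1)H_b(a_2)+a_1.
\end{equation}
Summing over the rounds, the total is at most $nH_b(p)+\mu N_1+o(n)$. Since $\mu N_1\le\kappa^Rn$, the proposition follows.

\subsection{Proof of Proposition~\ref{prop:sizelow}}
Consider a complete run of a deterministic scheme, and let $Q$ be the matrix of all queries in that run. The inputs that produce this run form a coset of $\ker Q$. Suppose $\ker Q$ contains a nonzero $v$ with $|v|\le w$. For each $x$ in the coset, $x+v$ is also in the coset and is at least $(p/q)^w$ times as likely. The conditional error probability is then at least $(p/q)^w/2$. Hence perfect recovery implies that, for every fixed $w$, w.h.p.\ no such $v$ exists.

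Take $w=2$. The columns of $Q$ are then nonzero and distinct, so at most $m$ of them have weight one. Counting the ones in $Q$ gives $m\Delta\ge2n-m$. Thus $\epsilon(\Delta,\infty)=0$ forces $H_b(p)\ge2/(\Delta+1)$.

If $\Delta\le2$, view the queries as edges and loops of a graph on the items, as in \cite{MP}. At least $n-m$ components are trees without loops, and the indicator of each lies in $\ker Q$. Each of them therefore has more than $w$ vertices, so $n-m\le n/w$. As $w$ is arbitrary, $\epsilon(2,\infty)\ge1-H_b(p)>0$.

\subsection{Proof of Proposition~\ref{prop:rare}}
Pairs yield only about $p$ masks per item, which is too few here. We use larger groups, which yield almost $H_b(p)$ masks per item. In this subsection a mask is a uniformly distributed \textit{parity} of several labels. We first show that enough masks allow any list of parities to be learned almost without loss. Put $\lambda=\lceil8\log n\rceil$.

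\begin{lemma}\label{lem:sim}
Let $Y\in\F^j$ have a known law $P$. Let $M$ be the least multiple of $k_0$ with $M\ge12\max\{j,\lambda\}$, and suppose $M\le n$. Let $U\in\F^M$. There is a randomized adaptive procedure that, with probability $1-O(n^{-2})$, learns $(Y,U)$ from at most
\[
M-\log P(Y)+\lambda+1
\]
parities. Each parity involves either one entry of $Y$ and at most two of $U$, or no entry of $Y$ and at most $k_0$ of $U$.
\end{lemma}

\begin{IEEEproof}
Use Lemma~\ref{lem:mask} with $\delta=1/2$ and $k=2$. Ask for $Y+BU$, and then for the entries of $CU$ in order. Stop at the first $r\in[M-j,2M]$ for which some pair $(y,u)$ with $P(y)\ge2^{M-j-r+\lambda}$ is consistent with $Y+BU$ and $C_rU$, and output such a pair.

For each $r$, at most $2^{j+r-M-\lambda}$ vectors $y$ qualify. A wrong consistent pair has $u+U\in K_r$ and $B(u+U)=y+Y$. By \eqref{eq:hash}, a wrong pair is output with probability at most $4(M+1)^62^{-\lambda}=O(n^{-2})$.

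The true pair qualifies at $r=M-j+\lceil-\log P(Y)\rceil+\lambda$. This is at most $2M$ unless $P(Y)<2^{-j-\lambda}$, which has probability at most $2^{-\lambda}$.
\end{IEEEproof}

\textit{1) Accounting.} We describe an ideal process in which each \textit{step} reveals a list of parities, chosen deterministically from what was revealed before. The \textit{information} of a step is $-\log$ of the conditional probability of its outcome given the earlier outcomes. These quantities sum to $-\log$ of the probability of the whole run. As the run is a function of $X$, the sum is at most $-\log P_X(X)$, which is $nH_b(p)+o(n)$ w.h.p.

The \textit{waste} of a step is the number of queries used for it minus its information. It suffices to make the total waste small. There are three kinds of steps.
\begin{itemize}
\item A \textit{direct} step asks for its list as it stands. Its waste is at most the length of the list.
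\item A \textit{balanced} step does the same for a list that is uniform given the past. Its waste is zero.
\item A \textit{masked} step reveals a list $Y$ of length $j$ together with $M\le12j+O(\log n)$ masks $U$, which are uniform and independent of $Y$ given the past. It is carried out by Lemma~\ref{lem:sim}, with $P$ the conditional law of $Y$. Its information is $M-\log P(Y)$, so its waste is at most $\lambda+1$.
\end{itemize}
The number of masked steps will be logarithmic in $n$. Their total waste is then $o(n)$, and w.h.p.\ they all succeed, so that the actual scheme follows the ideal process. The process aborts if it runs out of masks.

\textit{2) Parameters.} Let $\ell=\log(1/p)$ and $h=H_b(p)=p\ell(1+O(1/\ell))$. We take $p$ small, fix a large integer $J$, and let $n\to\infty$. Constants in $O(\cdot)$ are absolute unless indicated.

Let $c=2^\nu$ be the largest power of two not exceeding $1/(h\sqrt\ell)$. Let $D$ be the least multiple of $c$ with $D\ge(2+\ell^{-1/4})/h$, and let $d=\lfloor\sqrt\ell/20\rfloor$. For small $p$,
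\[
\nu=\ell-O(\log\ell),\quad Dp\le3/\ell,\quad D/c=O(\sqrt\ell),\quad dc\le D.
\]
Form $J$ batches of $b$ items, where $b$ is the largest multiple of $dD$ with $Jb\le n$. Ask for the $O_{p,J}(1)$ remaining labels directly at the end.

\textit{3) The graph of a batch.} Partition a batch into \textit{left blocks} of size $D$, and again into \textit{right blocks} of size $D$. Regard each item as an edge joining its two blocks. This gives a $D$-regular bipartite multigraph. Let $n_i$ be its number of cycles with $2i$ edges, where $i\ge1$.

Such a cycle is specified by $i$ ordered pairs of items that share left blocks, and it requires $i$ disjoint pairs to share right blocks. If the right partition is random, \eqref{eq:pairs} gives $\E n_i\le(bD)^i(2D/b)^i=(2D^2)^i$ for $i\le b/4$. Hence $\E\sum_{i\le b/4}n_i(4D^2)^{-i}\le1$, and we can fix a right partition with
\[
n_i\le(4D^2)^i\quad\text{for all }i\le b/4.
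\]
Call an item \textit{exceptional} if it lies on a cycle with $i\le\log\log b$. There are $o(b)$ exceptional items.

Call an item with label $1$ a \textit{one}. The expected number of paths of $\lceil\log b\rceil$ ones is at most $2b(Dp)^{\log b}=o(1)$. The expected number of cycles of ones with $\log\log b<i\le b/4$ is at most $\sum_{i>\log\log b}(2Dp)^{2i}=o(1)$. Longer cycles contain long paths. Therefore, w.h.p., the ones that are not exceptional form a forest in which every path has fewer than $\lceil\log b\rceil$ edges.

\textit{4) Learning block parities.} Let $Y$ be the vector of the $b/D$ block parities of one partition. Its entries are i.i.d., and each equals $1$ with probability between $Dp(1-Dp)$ and $Dp$. So $|Y|\le4b/(D\ell)$ w.h.p. By Lemma~\ref{lem:ens}(b), there is a matrix $A$ with $b/D$ columns and $4b/(Dd)$ rows of weight $d$ whose nonzero kernel vectors have weight above $b/(22Dd^2)\ge18b/(D\ell)$.

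Take $b/D$ new masks $U$, and reveal $Y+U$ in a balanced step. Then reveal the list $AU$ in a masked step. The taskmaster now knows $AY$. W.h.p., $Y$ is the unique lightest vector with this syndrome, so she obtains $Y$ and $U$. The masked list has length $O(bh/\sqrt\ell)$.

\textit{5) Opening a batch.} Learn the parities of the left blocks as above. Each left block is divided in advance into $D/c$ \textit{cells} of size $c$. In one masked step, reveal the parities of all cells in the blocks found to be odd. W.h.p.\ this list has length $O(bp\sqrt\ell)=O(bh/\sqrt\ell)$. In each of these blocks, \textit{select} the first odd cell, if there is one.

Index the items of a selected cell by $\F^\nu$, and form its Hamming syndrome
\[
\sigma=\sum_{v\in\F^\nu}X_v\,v.
\]
Each coordinate of $\sigma$ is a parity of $c/2$ labels. Translating the indices by $v_0$ preserves the law of the labels in the cell given that their sum is odd, and it adds $v_0$ to $\sigma$. Hence $\sigma$ is uniform given that the cell is odd. The coordinates of these syndromes are the masks of the batch. W.h.p.\ their number is at least
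\begin{equation}\label{eq:supply}
\nu bp(1-Dp)-o(b)=bh\big(1-O(\ell^{-1}\log\ell)\big).
\end{equation}

\textit{6) Closing a batch.} This is done after all masks of the batch are known. In one masked step, reveal the label at position $\sigma$ in each selected cell, and the labels of the exceptional items. W.h.p.\ this list has length $O(bp)$. Call a one \textit{hidden} until it has been located. If a left block contains a single one, then $\sigma$ is its position. Thus every hidden one shares its left block with another one. By the law of large numbers over the blocks, there are w.h.p.\ at most $bDp^2+o(b)=O(bp/\ell)$ hidden ones.

Next learn the parities of the right blocks. The taskmaster now knows which blocks, left or right, contain an odd number of hidden ones. In a \textit{sweep}, she runs a binary search in each such block. She reveals the parity of half of the current set, subtracts the ones located before the sweep, and continues in the half that has an odd number of hidden ones. The searches run in parallel, in $\lceil\log D\rceil$ masked steps, and each ends at a hidden one.

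A sweep locates every pendant edge of the forest of hidden ones, and so shortens its longest path. By part 3, $\lceil\log b\rceil$ sweeps locate all hidden ones w.h.p., and the batch is then known. Each hidden one is located by at most two searches. The lists in all sweeps therefore have total length $O((bp/\ell)\log D)=O(bp)$.

\textit{7) The schedule.} In phase $1$, open batch $1$ using direct steps only, asking for the block parities outright. In phase $t=2,\dots,J+1$, take masks from batch $t-1$ in a fixed order, and use them to
\begin{enumerate}
\item open batch $t$, if $t\le J$;
\item close batch $t-2$, if $t\ge3$.
\end{enumerate}
Then reveal the unused masks of batch $t-1$ in a balanced step, so that all its masks are known. In phase $J+2$, close batch $J$ using direct steps only.

We check that the masks have the required independence. Let $\mathcal G_t$ consist of the cell parities of batch $t-1$ and the labels of all other batches. Everything revealed before phase $t$, including the choice of the selected cells, is a function of $\mathcal G_t$. Given $\mathcal G_t$, the cells of batch $t-1$ are independent, so its masks are i.i.d.\ uniform by part 5. During phase $t$, this batch is accessed only through its masks. At each step, the past and the list $Y$ are thus functions of $\mathcal G_t$ and the masks already taken. The next masks are uniform and independent of both, as balanced and masked steps require.

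We check next that there are enough masks. A phase uses at most $2b/D$ masks in the balanced steps of part 4. It has $O_p(\log n)$ masked steps, whose lists have total length $O(bh/\sqrt\ell)$ w.h.p. Its demand is therefore at most
\[
bh\Big(\frac2{2+\ell^{-1/4}}+O(\ell^{-1/2})\Big),
\]
which is below the supply \eqref{eq:supply} for small $p$.

Each parity in a list $Y$ has size at most $D$. This includes the entries of $AU$, since $dc\le D$. Each mask has size $c/2$. So every query has size at most $\max\{D+c,\,k_0c/2\}=D+c$ for small $p$.

Finally, the direct steps use $O(b)=O(n/J)$ queries w.h.p., and all other steps together waste $o(n)$. Thus $\epsilon(D+c,\infty)=O(1/J)$ for every $J$, and
\[
\Delta^*(p)\le D+c=\big(2+O(\ell^{-1/4})\big)/H_b(p).
\]

\section{Conclusion}
With adaptivity, XOR queries of constant size classify items at the entropy limit, also when labels are correlated or workers are unresponsive. We determined the least query size up to an absolute factor for every prior, and asymptotically for rare labels. We also found the first-order exponent of the gap to entropy for every number of rounds.

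Some questions remain. We do not know whether three items per query suffice for $p$ close to $1/2$, nor the exact value of $\Delta^*(p)$ for intermediate $p$. Our decoders search exhaustively, and it would be useful to reach the same limits in near-linear time. It is also open how small the $o(n)$ term can be made at a constant query size.

\end{document}
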